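# Exact Line Search Can Slow Down First-Order Potential Reduction on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye proved that his first-order primal potential reduction algorithm minimizes a $\gamma$-smooth convex function on the simplex in $R^n$ to accuracy $\epsilon$ in $O(n^2\gamma/\epsilon)$ iterations, up to a logarithm. We construct functions on which the algorithm, run with exact line search on the potential, needs $\Omega(n^2\gamma/\epsilon)$ iterations. The construction works for large $n$, every potential parameter $\rho>n$, and $n^8\le\gamma/\epsilon\le2^{n/20}$. With Ye's prescribed short step, the same algorithm needs only $O(n^{3/2}\gamma/\epsilon)$ iterations up to a double logarithm, provided that $n+\sqrt n\le\rho\le2n$ and the initial objective value is at most $\gamma$. Exact line search can therefore cost a factor of nearly $\sqrt n$. A linear feasibility problem shows that, with the prescribed steps, the order $n^{3/2}\gamma/\epsilon$ cannot be improved for either the primal or the primal-dual algorithm.

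## 1 Potential Reduction on the Simplex

The problem studied in this paper is

$$\text{Minimize } f(x)\quad\text{subject to } e^Tx=1,\ x\ge0 .$$

Here $e$ is the all-ones vector, $f$ is convex with $\gamma$-Lipschitz gradient, and the minimal value is $f(x^*)=0$. Write $X=\mathrm{diag}(x)$ and

$$B(x)=-\sum_j\ln x_j,\qquad \phi(x)=\rho\ln f(x)+B(x).$$

The projection of $X\nabla\phi(x)$ orthogonal to $x$ has the form

$$p=\frac{\rho}{f(x)}X(\nabla f(x)-\lambda e)-e. \tag{1}$$

The primal algorithm of Ye [11] starts at $x^0=e/n$ and moves to $x^+=x-\beta Xp/\|p\|$. Its *prescribed step* is $\beta=1/(2+\rho\gamma/f(x))$. For this step and $\rho\ge n+\sqrt n$, Section 2 of [11] gives

$$\|p\|\ge1,\qquad \phi(x^+)-\phi(x)\le-\beta\|p\|+\beta/2\le-\beta\|p\|/2. \tag{2}$$

Let $\rho=n+\sqrt n$, $\epsilon<f(x^0)\le\gamma$ and $L=1+\ln(f(x^0)/\epsilon)$. Then (2) yields $f\le\epsilon$ within $O(n^2L\gamma/\epsilon)$ iterations [11, Theorem 3]. The argument uses only the decrease of $\phi$. It therefore also covers *exact line search*, in which $\beta$ minimizes $\phi(x^+)$.

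The primal-dual algorithm of [11] maintains a lower bound $\delta$ on the minimal value. It reduces the gap $\Gamma=f(x)-\delta$ from $\Gamma_0$ to $\epsilon$ in $O(n^{3/2}L'\gamma/\epsilon)$ iterations, where $L'=1+\ln(\Gamma_0/\epsilon)$, with or without line search. (Theorem 6 of [11] states this in terms of $\Gamma/n$.)

We show that this gain of $\sqrt n$ is real under exact line search and disappears under the prescribed steps. The worst-case iteration counts, in units of $\gamma/\epsilon$, are as follows. The lower bounds hold in the parameter ranges stated in the theorems.

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| Primal, exact line search | $n^2$ (Theorem 3) | $n^2L$ [11] |
| Primal, prescribed step | $n^{3/2}$ (Theorem 10) | $n^{3/2}\ln(1+L)$ (Theorem 8) |
| Primal-dual, prescribed step | $n^{3/2}$ (Theorem 10) | $n^{3/2}L'$ [11] |

Earlier lower bounds for potential reduction, such as [3, 4, 9], concern linear objectives, for which there is no factor $\gamma/\epsilon$. The closest is due to Powell [9], who made Karmarkar's algorithm take order $n$ steps along a polygon approximating a circle. Section 2.1 borrows that geometry. We combine it with the classical zigzag of steepest descent [1] so that the two slowdowns multiply, and obtain $f$ from the interpolation theorem of [10].

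Section 3 uses the Bregman distance of $B$, a standard tool for Hessian gradient flows [2] and mirror descent (see [5] for logarithmic barriers). Continuous potential reduction trajectories for linear objectives were studied in [6].

Our lower bounds concern the algorithms of [11]. Other first-order methods are faster; see [7], and [8] for quadratics on the $\ell_1$ ball.

We write $A\lesssim A'$ for $A\le CA'$ with an absolute constant $C$, and $A\asymp A'$ if this holds in both directions. We put $\omega(z)=z-1-\ln z$.

## 2 Exact Line Search and a Lower Bound

We first construct the iterates and then fit a function to them. Throughout this section $n$ is sufficiently large. Fix

$$\tau=10^{-2},\qquad a=10^{-4},\qquad \sigma=4^{-J}\tau,$$

where $J$ is an integer with $J\le n/20$ and $\sigma\le n^{-8}$. We choose $J$ at the end, and no implied constant depends on it.

### 2.1 A Path along a Parabola

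Let $N=\lfloor n/4\rfloor$, and let $h\le1/4$ be a small positive constant. Define $u(t,y)\in R^{2N+2}$ by

$$u_j=y+(hj-t)^2\quad(|j|\le N),\qquad u_{N+1}=N^3-\sum_{|j|\le N}u_j .$$

Let $u'[v]$ be the derivative of $u$ at $(t,y)$ in the direction $v\in R^2$. Since $u$ is affine in $(t,y+t^2)$,

$$u(t+\Delta t,y+\Delta y)-u(t,y)=u'[(\Delta t,\ \Delta y+(\Delta t)^2)]. \tag{3}$$

We work in the region $0\le t\le hN/2$, $1\le y\le4$. There $u_{N+1}\ge N^3/2$, and the first and second derivatives of $u_{N+1}$ are $O(N^2)$.

Define the symmetric $2\times2$ matrix $H(t,y)$ by $v^THv=\sum_j(u_j'[v]/u_j)^2$. Apart from the negligible term $j=N+1$, the entries of $hH$ are Riemann sums in $s$ of

$$\frac{4s^2}{(y+s^2)^2},\qquad \frac{-2s}{(y+s^2)^2},\qquad\frac1{(y+s^2)^2}.$$

Hence, uniformly in the region,

$$hH=\mathrm{diag}\left(2\pi y^{-1/2},\ \tfrac\pi2y^{-3/2}\right)+O\left(h+\tfrac1{hN}\right).$$

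Put $\nu=2\pi/h$ and $v(t,y)=\nu H^{-1}(1,a)^T$. This vector is close to $(y^{1/2},4ay^{3/2})$, so we can fix $h$ such that, for all large $n$,

$$0.9\le v_1\le2.1,\qquad 3a\le v_2\le33a .$$

From now on $h$ is an absolute constant, and so $\sum_j1/u_j\lesssim1$. For $|j|\le N$, the derivatives of the $j$th summand of $H$ are $O(1/u_j)$. Thus $H$ and $v$ are Lipschitz with absolute constants.

Starting from $(t_1,y_1)=(0,3)$, let step $k$, of *size* $\eta_k\le\tau$, be

$$t_{k+1}=t_k+\eta_kv_1,\qquad y_{k+1}=y_k+\eta_kv_2-\eta_k^2v_1^2,\qquad v=v(t_k,y_k).$$

By (3), the points $u^k=u(t_k,y_k)$ satisfy $u^{k+1}-u^k=\eta_ku'[v]$.

Every step changes $y$ by at most $\eta_k/20$. A step of size $\sigma$ raises $y$ by at least $2a\sigma$, and a step of size $\tau$ lowers it by at least $0.004\tau$. Thus short steps move away from the boundary, and long steps move back toward it. A *cycle* consists of:

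1. a *long run* of steps of size $\tau$, until $y\le2$;
2. a *ramp* of single steps of sizes $\tau/4,\tau/16,\dots,4\sigma$;
3. a *short run* of steps of size $\sigma$, until $y\ge3$;
4. a ramp of single steps of sizes $4\sigma,16\sigma,\dots,\tau/4$.

A ramp changes $y$ by at most $\tau/60$. So $y$ stays in $[1.9,3.1]$, and the sizes in each run add up to $\Theta(1)$. We can therefore perform $\Theta(n)$ cycles while keeping $t\le hN/2$. The total number $K$ of steps satisfies

$$K\gtrsim n/\sigma. \tag{4}$$

Also $|y_l-y_k|\le|t_l-t_k|$ for all $k,l$, and consecutive sizes differ by a factor of at most 4.

For $2\le k\le K$, define

$$\kappa_k=\sum_j\frac{(u^k_j-u_j^{k-1})(u_j^{k+1}-u_j^k)}{(u_j^k)^2}.$$

Applying (3) at $(t_k,y_k)$ and using $Hv=\nu(1,a)^T$, we get

$$\kappa_k=\nu\,\eta_{k-1}\eta_k\,(v_1+av_2-2a\eta_{k-1}v_1^2)\asymp\eta_k^2, \tag{5}$$

where $v$ is evaluated at $(t_{k-1},y_{k-1})$.

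### 2.2 Making Consecutive Steps Orthogonal

Under exact line search, consecutive steps are orthogonal in the metric $X^{-2}$. We add coordinates that cancel $\kappa_k$.

Step $k$ has *level* $i$ if $\eta_k=4^i\sigma$. For each level $i=0,\dots,J$ and each residue modulo 3, introduce a *main pair* of coordinates. At level 0, also introduce a *signal pair* for each residue. A pair $q$ of level $i$ has coordinates

$$m_q(1+w_q),\quad m_q(1-w_q),\qquad\text{where } m_q=\max\{2^{-i},1/n\}/50 ,$$

and we write $\sigma_q=4^i\sigma$. The metric for the variable $w_q$ is $\chi(w)=(1+w)^{-2}+(1-w)^{-2}$. The function $b(w)=w\sqrt{\chi(w)}$ increases from 0 to $\infty$ on $[0,1)$.

Set $w^1=w^{K+1}=0$. For $2\le k\le K$, the vector $w^k$ is supported on the pairs that have the level of step $k$ and residue $k\bmod3$. On these pairs it is defined by

$$b(w^k_{\rm main})=\sqrt{\kappa_k}\cos\theta_k,\qquad b(w^k_{\rm signal})=\sqrt{\kappa_k}\sin\theta_k. \tag{6}$$

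Here $\theta_k=2^{k-k'}$ if step $k$ lies in a short run whose last step is $k'$. At all other steps $\theta_k=0$ and there is no signal pair. The growing signal will allow a smooth function to end the zigzag at the right moment.

By (5), all $w_q^k$ lie in a fixed interval $[0,\bar w]$ with $\bar w<1$. On it $b$ is bi-Lipschitz, so $\|w^k\|\asymp\eta_k$ for $2\le k\le K$.

The point $x^k\in R^n$, $1\le k\le K+1$, consists of:

- the *parabola block* $m\,u^k/N^3$;
- the $3(J+2)$ pairs above;
- a *starting pair*, equal to $(1\pm\zeta)/n$ for $k=1$ and to $(1\pm\zeta')/n$ for $k\ge2$, where $\zeta'=\zeta+(1-\zeta^2)/4$ and $\zeta\in(-1,1)$;
- the remaining coordinates, all fixed at $1/n$.

There are enough coordinates because $J\le n/20$. The main and signal pairs have total mass at most $0.4$, and the last two items have mass at most $0.5$. Thus one value $m\in[0.1,1]$ gives $e^Tx^k=1$ for all $k$. Step 1 multiplies each coordinate of the starting pair by a factor in $[1/2,3/2]$.

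Recall that $x^0=e/n$, and define

$$g^k=-X_k^{-2}(x^{k+1}-x^k)/\eta_k,\qquad1\le k\le K .$$

**Lemma 1.** *One can choose $\zeta$ so that, for $1\le k\le K$,*

$$(g^k)^T(x^k-x^{k-1})=0,\qquad \|g^k\|+\|X_k^{-1}e\|\lesssim n^4 .$$

*Proof.* By construction $\|X_kg^k\|\lesssim1$, and all coordinates outside the starting pair are $\gtrsim n^{-3}$. Consider

$$(x^k-x^{k-1})^TX_k^{-2}(x^{k+1}-x^k).$$

For $k\ge2$, the parabola block contributes $\kappa_k$. The only other coordinates moved by both steps are pairs of residue $k\bmod 3$. They go from 0 to $w_q^k$ and back, so they contribute $-\sum_qb(w^k_q)^2=-\kappa_k$.

For $k=1$, the starting pair contributes

$$\zeta(\zeta'-\zeta)\chi(\zeta)=\frac{\zeta(1+\zeta^2)}{2(1-\zeta^2)},$$

which takes every real value. The other coordinates contribute $O(n^3)$, independently of $\zeta$. So the total vanishes for some $\zeta$ with $1-|\zeta|\gtrsim n^{-3}$. The starting pair then has coordinates $\gtrsim n^{-4}$, and the norm bounds follow. $\square$

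Let $x^*$ be the point of the same form with $(t,y)=(0,n)$, $w=0$ and starting pair $(1\pm\zeta')/n$. It is positive and lies in the simplex. Put $\psi(w)=\int_0^wz\chi(z)\,dz$. For indices in $\{1,\dots,K,*\}$, define

$$\Phi_k=-\nu(t_k+ay_k)+\sum_q\frac{\psi(w_q^k)}{\sigma_q},\qquad Q_{kl}=\nu a(t_l-t_k)^2+\sum_q\frac{(w^l_q-w^k_q)^2}{\sigma_q}.$$

**Lemma 2.** *The following hold for $1\le k,l\le K$, and (a) also holds for $l=*$.*

*(a)* $(g^k)^T(x^l-x^k)\le\Phi_l-\Phi_k-Q_{kl}$.

*(b)* $\sum_j(x^l_j-x_j^k)^2/(x_j^lx_j^k)\lesssim Q_{kl}$.

*(c)* $|\Phi_l-\Phi_k|+|B(x^l)-B(x^k)|\lesssim n\min\{1,\sqrt{Q_{kl}}\}$.

*(d)* $\|g^l-g^k\|^2+\|X_l^{-1}e-X_k^{-1}e\|^2\lesssim Q_{kl}/\sigma$.

*Proof.* Write $Q=Q_{kl}$, and let $\Delta$ denote the value at $l$ minus the value at $k$.

(a) By (3), the parabola block contributes exactly $-\nu(\Delta t+a\Delta y+a(\Delta t)^2)$ to the left side.

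If $w_q^k>0$, then $w_q^{k+1}=0$ and $\eta_k=\sigma_q$, so pair $q$ contributes $\psi'(w_q^k)\Delta w_q/\sigma_q$. If $w_q^k=0$, it contributes $-2w_q^{k+1}w_q^l/\eta_k\le0$, while $\psi'(0)=0$. Since $\psi''\ge2$ on $[0,1)$, the contribution is in both cases at most

$$\left(\psi(w_q^l)-\psi(w_q^k)-(\Delta w_q)^2\right)/\sigma_q .$$

The starting pair contributes only when $k=1$, and its contribution is nonpositive.

(b) For $|j|\le N$ we have $|\Delta u_j|\lesssim|\Delta t|\left((u_j^k)^{1/2}+(u_j^l)^{1/2}\right)$. These coordinates contribute

$$\lesssim(\Delta t)^2\sum_j(1/u_j^k+1/u_j^l)\lesssim(\Delta t)^2 .$$

Coordinate $N+1$ contributes $O((\Delta t)^2/N^2)$, and pair $q$ contributes $O((\Delta w_q)^2)$. The starting pair contributes $O(1)$, and only if exactly one of $k,l$ equals 1. In that case $|\Delta t|\ge0.9\tau$, so $Q\gtrsim1$.

(c) We have $w^k_q,w^l_q\lesssim\sigma_q$, and at most four pairs are involved. Hence $|\Delta\Phi|\lesssim|\Delta t|+\|\Delta w\|\lesssim\min\{n,\sqrt Q\}$. From (b) and $(\ln z)^2\le(z-1)^2/z$ we get $|\Delta B|\lesssim\sqrt{nQ}$.

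It remains to show that $B(x^k)-B(x^0)=-\sum_j\ln(nx_j^k)$, which is nonnegative, is $O(n)$. For $|j|\le N$ we have $nx_j^k\gtrsim(1+|j-t_k/h|)^2/N^2$. These terms total $O(n)$ because $\sum_{i\le N}\ln(N/i)\le N$. The starting pair adds $O(\ln n)$, and every other term is bounded above by a constant.

(d) By (b) and Lemma 1, the second term is $\lesssim n^8Q\le Q/\sigma$.

The entries of $g^k$ in the parabola block are $-(N^3/m)\,u_j'[v]/u_j^2$. Each is $O(n^3)$-Lipschitz in $(t,y)$, so this block contributes $\lesssim n^7(\Delta t)^2$. The starting pair contributes $O(n^8)$, and only when $Q\gtrsim1$.

Let $\hat g^k$ be the part of $g^k$ on the main and signal pairs. Its entries are

$$\mp\frac{w_q^{k+1}-w_q^k}{\eta_km_q(1\pm w_q^k)^2}. \tag{7}$$

Since $m_q^{-2}\lesssim\sigma_q/\sigma$, we have $\|\hat g^k\|^2\lesssim\eta_k/\sigma$. So we are done whenever $Q\gtrsim\eta_k+\eta_l$. Let $k<l$.

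- If $k=1$, then $Q\gtrsim1$.
- If $k\ge2$ and the two steps differ in level or residue, then $w^k$ and $w^l$ have disjoint supports. Thus $Q\ge\|w^k\|^2/\eta_k+\|w^l\|^2/\eta_l\gtrsim\eta_k+\eta_l$.
- If they have the same level but do not lie in the same short run, then steps $k,\dots,l-1$ include a step of size $\tau$ or an entire run. Again $Q\gtrsim1$.

In the remaining case, $k$ and $l$ lie in one short run and $k\equiv l\pmod3$. By (5) and (6),

$$\sigma|\Delta\theta|\lesssim\|\Delta w\|\le\sqrt{\sigma Q}.$$

If $l$ is the last step of the run, then $\Delta\theta\ge7/8$, so $Q\gtrsim\sigma$ as required.

Otherwise $\theta_{l+1}-\theta_{k+1}=2\Delta\theta$. By (5), the numbers $\sqrt{\kappa_{k+1}}/\sigma$ and $\sqrt{\kappa_{l+1}}/\sigma$ are the values of one Lipschitz function at $(t_k,y_k)$ and $(t_l,y_l)$. Hence

$$\|w^{l+1}-w^{k+1}\|\lesssim\sigma|\Delta t|+\sigma|\Delta\theta|\lesssim\sqrt{\sigma Q}.$$

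All pairs involved have $m_q=1/50$, so (7) gives $\|\hat g^l-\hat g^k\|\lesssim\sqrt{Q/\sigma}$. $\square$

### 2.3 The Objective Function and the Iteration Count

We use the following theorem of Taylor, Hendrickx and Glineur [10]. Given finitely many triples $(x^k,G_k,f_k)$, there is a convex function on $R^n$ with $\gamma$-Lipschitz gradient, $f(x^k)=f_k$ and $\nabla f(x^k)=G_k$ if and only if, for all $k,l$,

$$f_l-f_k-G_k^T(x^l-x^k)\ge\frac{\|G_l-G_k\|^2}{2\gamma}. \tag{8}$$

Let $\rho>n$ and $n^8\le\gamma/\epsilon\le2^{n/20}$. Let $M$ be a large absolute constant. For $1\le k\le K$ set

$$f_k=F\exp\left(\frac Mn\Phi_k-\frac1\rho B(x^k)\right),\qquad G_k=f_k\left(\frac Mng^k+\frac1\rho X_k^{-1}e\right),$$

where $F$ is chosen so that $\min_kf_k=2\epsilon$. Complete the data by

$$f_*=0,\quad G_*=0,\qquad f_0=n^4\epsilon,\quad G_0=2500f_0\,(x^0-x^1).$$

*Choice of $M$.* Let $1\le k,l\le K$. We use $f_l-f_k\ge f_k\ln(f_l/f_k)$, Lemma 2(a,b) and $\omega(z)\le(z-1)^2/z$. For large $M$ they give

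$$f_l-f_k-G_k^T(x^l-x^k)\ge f_k\left(\frac MnQ_{kl}-\frac1\rho\sum_j\omega(x_j^l/x_j^k)\right)\ge\frac\epsilon nQ_{kl}. \tag{9}$$

Lemma 2(a) with $l=*$ gives, for large $n$,

$$(g^k)^T(x^*-x^k)\le-\nu(an-t_k-ay_k+at_k^2)\le-\tfrac12\nu a(n+t_k^2).$$

For $|j|\le N$ we have $u_j(0,n)\le n+2t_k^2+2u_j^k$, and all other ratios $x_j^*/x_j^k$ are bounded. So $e^TX_k^{-1}x^*\lesssim n+t_k^2$, and for large $M$,

$$G_k^T(x^*-x^k)\le-2f_k. \tag{10}$$

Fix $M$ so that (9) and (10) hold.

*Choice of $\sigma$.* Lemma 2(c) gives $f_k\asymp\epsilon$ and $|f_l-f_k|\lesssim\epsilon\sqrt{Q_{kl}}$ for $1\le k,l\le K$. With Lemmas 1 and 2(d), this yields

$$\|G_k\|\lesssim n^3\epsilon,\qquad\|G_l-G_k\|^2\le C_1\frac{\epsilon^2}{n^2}\cdot\frac{Q_{kl}}\sigma \tag{11}$$

for an absolute constant $C_1\ge1$. Choose the largest $J$ for which $\sigma\ge C_1\epsilon/(n\gamma)$. The assumed range of $\gamma/\epsilon$ ensures that $\sigma\le n^{-8}$ and $J\le n/20$.

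*Verification of (8).* For $1\le k,l\le K$, (8) follows from (9) and (11).

For the index pairs $(k,*)$ and $(*,k)$ with $1\le k\le K$, the left side is at least $f_k$, by (10) and $G_*=0$. The right side is $O(\epsilon/n^2)$.

For the index 0, let $l\in\{1,\dots,K,*\}$. Each of the six level-0 pairs contributes $1/1250$ to $(x^1)^Tx^l$. Therefore

$$(x^1-x^0)^T(x^l-x^0)=(x^1)^Tx^l-1/n\ge1/1250 .$$

The left side of (8) is thus at least $f_0$ for $(0,l)$. For $(l,0)$ it is at least $f_0-O(n^3\epsilon)\ge f_0/2$. In both cases the right side is $O(n^8\epsilon^2/\gamma)=O(\epsilon)$.

Hence an interpolating function $f$ exists. Since $f(x^*)=0$ and $\nabla f(x^*)=0$, its minimal value is zero.

*The algorithm follows the points $x^k$.* At $x^0$ the vector $-Xp$ is a positive multiple of $x^1-x^0$.

For $1\le k\le K$ we have $\nabla\phi(x^k)=(\rho M/n)g^k$. The vector $X_kg^k$ is orthogonal to $x^k$ because $e^T(x^{k+1}-x^k)=0$. So the projection leaves it unchanged, and $-X_kp$ is a positive multiple of $x^{k+1}-x^k$.

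By Lemma 1, $x^k$ is a stationary point of $\phi$ on the line through $x^{k-1}$ and $x^k$. To see that it is the unique minimizer, write $\phi=\rho\ln(f/P)$ with $P(x)=(\prod_jx_j)^{1/\rho}$. Since $\rho>n$, the function $P$ is strictly concave. Thus $f-(f_k/P(x^k))P$ is strictly convex on the positive part of the line. Its value and derivative vanish at $x^k$, so it is positive elsewhere. That is, $\phi>\phi(x^k)$ elsewhere.

By (4), $K\gtrsim n^2\gamma/\epsilon$. We have proved the following.

**Theorem 3.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $\rho>n$ and $n^8\le\gamma/\epsilon\le2^{n/20}$. Then there is a convex function $f$ on $R^n$ with $\gamma$-Lipschitz gradient, minimal value zero attained in the simplex, and $f(e/n)=n^4\epsilon$, on which the primal algorithm with exact line search, started at $e/n$, has*

$$f(x^k)\ge2\epsilon\qquad\text{for all }k\le c\,n^2\gamma/\epsilon .$$

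*Each of these line searches has a unique minimizer.*

For $\rho=n+\sqrt n$, the upper bound of [11] on this function is $O(n^2(\gamma/\epsilon)\ln n)$. So that bound is attained within a factor $O(\ln n)$.

## 3 The Prescribed Step and an Upper Bound

By Theorem 3, no argument based only on the decrease of $\phi$ can lower the exponent of $n$. To do so we must also use that the prescribed step is short. The notation of Section 2 is no longer in force.

Assume $n\ge16$, $n+\sqrt n\le\rho\le2n$ and $f(x^0)\le\gamma$. Let $x^0,\dots,x^K$ be iterates generated by the prescribed step, all with $f_k=f(x^k)>\epsilon$. Write $\phi_k=\phi(x^k)$ and

$$\xi_k=\ln\frac{f_k}\epsilon,\qquad\eta_k=\frac{\beta_k}{\|p^k\|},\qquad T_k=\sum_{i<k}\eta_i,\qquad S_k=\sum_{i<k}\beta_i .$$

We call $T_k$ the *time* and $S_k$ the *length*. The index $k$ is omitted when only one step is involved.

### 3.1 A Second Potential Function

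The point $x^0$ minimizes $B$ on the simplex, so (2) gives $\rho\ln(f_k/f_0)\le\phi_k-\phi_0\le-S_k/2$. It follows that $0<\xi_k\le L-1$ and $\phi_0-\phi_K\le\rho L$. It also follows that

$$\eta_k\le\beta_k\le\frac1\rho\exp\left(-\frac{S_k}{2\rho}\right),\qquad\sum_k\beta_k^2\le3, \tag{12}$$

where the second bound comes from comparing $\sum_k\beta_k\exp(-S_k/(2\rho))$ with an integral.

Smoothness, (1) and $\|x^+-x\|\le\beta$ give

$$\rho(\xi^+-\xi)\le-\eta(\|p\|^2+e^Tp)+\beta/2. \tag{13}$$

The right side is at most $\eta\left((\sqrt n+\frac12)\|p\|-\|p\|^2\right)$. Since $\|p\|\ge1$ and $(\sqrt n+\frac12)^2\le2\rho$,

$$\rho(\xi^+-\xi)\le\min\left\{\sqrt n\,\beta,\ \ \rho\eta/2,\ \ \eta(\rho-\|p\|^2/2)\right\}. \tag{14}$$

For $z$ in the simplex, let $r=X^{-1}z$ and $r^+=(X^+)^{-1}z$. Convexity of $f$ and the identity $r_j^+=r_j/(1-\eta p_j)$ give, respectively,

$$(e+p)^T(r-e)\le\rho\left(\frac{f(z)}{f(x)}-1\right),\qquad e^Tr^+-e^Tr\le\eta\,p^Tr+2\beta^2\max_jr_j. \tag{15}$$

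Define

$$R_k=\sum_jx_j^*/x_j^k,\qquad\Psi_k=\rho\xi_k+R_k .$$

Then $\Psi_k\ge0$. Also $\Psi_0\le\rho L$, because $R_0=n$.

**Lemma 4.** *For $k<K$, $\ \Psi_{k+1}-\Psi_k\le-\eta_k(\sqrt n+R_k/2)$.*

*Proof.* Combine (13) with (15) for $z=x^*$, and use $\beta\le\eta\|p\|^2$. This gives

$$\Psi^+-\Psi\le-\eta\left(\|p\|^2/2+\rho-n+R\right)+2\beta^2R .$$

By induction $\Psi\le\Psi_0$. Hence $R\le n+\rho\ln(f_0/f)\le\rho f_0/f\le1/\beta$. Since $\beta\le1/16$,

$$2\beta^2R\le2\sqrt\beta\cdot\eta\|p\|\sqrt R\le\eta(\|p\|^2+R)/4 .$$

Substituting this bound proves the lemma. $\square$

### 3.2 Estimates over Unit Time Intervals

Let $I=\lfloor T_K\rfloor$. For $0\le i\le I$, let $k_i$ be the first index with $T_{k_i}\ge i$, and put $k_{I+1}=K$. *Window $i$* consists of the steps $k_i\le k<k_{i+1}$. Its duration is at most 2, and at least $1/2$ if $i<I$.

Let $E_i=\phi_{k_i}-\phi_{k_{i+1}}$. Let $V_i\le L$ be the difference between the largest and smallest $\xi_k$ for $k_i\le k\le k_{i+1}$. By (2) and the Cauchy–Schwarz inequality, window $i$ has length at most $2\sqrt{E_i}$. The next two lemmas bound each of $E$ and $V$ in terms of the other.

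**Lemma 5.** *For $0\le i\le I$,*

$$\sqrt{E_i}\lesssim1+\sqrt n\left(L\exp(-i/4)+\sum_{j\le i}\exp(-(i-j)/4)\,V_j\right).$$

*Proof.* The case $i=0$ follows from $E_0\le\rho L$. Let $i\ge1$ and $l=k_{i+1}$. We apply (15) with the later iterate $z=x^l$. Put

$$D_k=\sum_j\omega(x_j^l/x_j^k)=e^Tr-n+B(x^l)-B(x^k).$$

We have $B(x^k)-B(x^{k+1})\le-\eta_ke^Tp^k$ and $\max_jr_j\le2D_k+2$. So for $k<l$,

$$D_{k+1}\le(1-\eta_k+4\beta_k^2)D_k+\eta_k\rho\,\omega(f_l/f_k)-\eta_k(\phi_k-\phi_l)+4\beta_k^2 .$$

Unroll this recursion, using $D_l=0$ and $D_0=B(x^l)-B(x^0)\le\rho L$. By (12), the terms added at step $k$ receive a weight between $\exp(-2(T_l-T_k))$ and $O(\exp(-(T_l-T_k)))$.

Every $\phi_k-\phi_l$ is nonnegative. On window $i-1$ it is at least $E_i$, and the weights there are $\gtrsim1$. Therefore

$$E_i\lesssim1+nL\exp(-i)+n\sum_{k<l}\eta_k\exp(-(T_l-T_k))\,\omega(f_l/f_k).$$

By (14), $\xi_l-\xi_k\le(T_l-T_k)/2$. Hence $\omega(f_l/f_k)\le(\xi_l-\xi_k)^2\exp((T_l-T_k)/2)$, and the last sum is

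$$\lesssim\sum_{j\le i}\exp(-(i-j)/2)\,(V_j+\dots+V_i)^2 .$$

Take square roots term by term and exchange the order of summation. $\square$

**Lemma 6.** *For $0\le i\le I-2$ and $0<d\le1/2$,*

$$\rho V_i\lesssim\frac{\Psi_{k_i}-\Psi_{k_{i+2}}}d+\sqrt{nd}\left(\sqrt{E_i}+\sqrt{E_{i+1}}\right).$$

*Proof.* Fix $k$ with $k_i\le k\le k_{i+1}$. The steps $k'\ge k$ with $T_{k'}<T_k+d$ lie in windows $i$ and $i+1$, and their total duration is at least $d$. By Lemma 4, one of them has

$$R_{k'}\le2(\Psi_{k_i}-\Psi_{k_{i+2}})/d .$$

By (2) and Cauchy–Schwarz, $S_{k'}-S_k\le\sqrt{2d(E_i+E_{i+1})}$. The first bound in (14) gives

$$\Psi_{k_i}\ge\rho\xi_k\ge\rho\xi_{k'}-\sqrt n(S_{k'}-S_k)\ge\Psi_{k_{i+2}}-R_{k'}-\sqrt n(S_{k'}-S_k).$$

So all these values $\rho\xi_k$ lie in one interval of the stated length. $\square$

### 3.3 Path Length and the Iteration Count

**Lemma 7.** *For every $m\le K$, $\ S_K-S_m\lesssim\sqrt n\,\Lambda$, where $\Lambda=\xi_m+\ln(1+L)$.*

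*Proof.* Let $i_0=\lfloor T_m\rfloor$ and $i_1=i_0+1+\lceil4\ln L\rceil$. Put $b=k_{i_1}$ if $i_1\le I$, and $b=K$ otherwise. Then $T_b-T_m\lesssim\Lambda$. The third bound in (14) gives

$$\sum_{m\le k<b}\eta_k\|p^k\|^2\le2\rho(\xi_m+T_b-T_m)\lesssim n\Lambda .$$

By Cauchy–Schwarz, $S_b-S_m\lesssim\sqrt n\Lambda$. This settles the case $i_1>I$.

Now let $i_1\le I$, so that $T_b-T_m\ge4\ln L$. Between $m$ and $b$, the increases of $\xi$ add up to at most $(T_b-T_m)/2$. Thus $0<\xi_k\le Y$ there, where $Y=\xi_m+(T_b-T_m)/2\lesssim\Lambda$. The total variation of $\xi$ there is $\lesssim\Lambda$, and in particular

$$\sum_{i_0<j<i_1}V_j\lesssim\Lambda .$$

For $m\le k<b$, Lemma 4 gives $\Psi_{k+1}-\rho Y\le(1-\eta_k/2)(\Psi_k-\rho Y)$. Since $\Psi_m\le\rho L$, we obtain $\Psi_b\le\rho(Y+1)\lesssim n\Lambda$. By Lemma 4 again, $T_K-T_b\lesssim\sqrt n\Lambda$, and $V_j\lesssim\Lambda$ for each $j\ge i_1$.

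Let $W=\sum_{i\ge i_1}\sqrt{E_i}$, and sum Lemma 5 over $i\ge i_1$. The terms $L\exp(-i/4)$ and the terms with $j\le i_0$ add up to $\lesssim L\exp(-(i_1-i_0)/4)\le1$. Applying Lemma 6 afterwards, we get

$$W\lesssim\sqrt n\Lambda+\sqrt n\sum_{j=i_1}^{I-2}V_j\lesssim\frac{\sqrt n\Lambda}d+\sqrt d\,W .$$

The implied constants do not depend on $d$. A small constant $d$ therefore gives $W\lesssim\sqrt n\Lambda$. Finally, $S_K-S_b\le2W$. $\square$

For each integer $i\ge0$, consider the steps $k<K$ with $2^i\epsilon<f_k\le2^{i+1}\epsilon$. Lemma 7, applied at the first of them, bounds their total length by $O(\sqrt n(i+\ln(1+L)))$. Each has $\beta_k\ge2^i\epsilon/(3\rho\gamma)$. Hence

$$K\lesssim\frac{n^{3/2}\gamma}\epsilon\sum_{i\ge0}2^{-i}(i+\ln(1+L)).$$

This proves the next theorem.

**Theorem 8.** *Let $n\ge16$, $n+\sqrt n\le\rho\le2n$ and $\epsilon<f(x^0)\le\gamma$. The primal algorithm with the prescribed step reaches $f(x^k)\le\epsilon$ within*

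$$O\left(\frac{n^{3/2}\gamma}\epsilon\,\ln\left(2+\ln\frac{f(x^0)}\epsilon\right)\right)$$

*iterations.*

The assumption $f(x^0)\le\gamma$ holds whenever $\nabla f(x^*)=0$. This includes the formulations of feasible linear systems in [11] and the function of Theorem 3.

For the latter function, the initialization in [11, Section 3.3] allows $\Gamma_0\asymp\|\nabla f(x^0)\|\asymp n^4\epsilon$. We can thus compare the methods on a single instance.

**Corollary 9.** *Let $\rho=n+\sqrt n$, and let $f$ be as in Theorem 3. To reach $f\le\epsilon$, the primal algorithm takes $\Omega(n^2\gamma/\epsilon)$ iterations with exact line search and $O(n^{3/2}(\gamma/\epsilon)\ln\ln n)$ iterations with the prescribed step. The primal-dual algorithm, so initialized, takes $O(n^{3/2}(\gamma/\epsilon)\ln n)$ iterations with either rule.*

## 4 A Lower Bound for Linear Programming

In [11, Section 4], the system $Ax=0$, $e^Tx=1$, $x\ge0$ is solved by minimizing $f(x)=\frac12\|P_Ax\|^2$. Here $P_A$ is the projection onto the row space of $A$, so $\gamma=1$. Let $n$ be even, and take $A=[\,I\ \ 0\,]$ with $n/2$ rows.

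We use only the following properties of the primal-dual algorithm with its prescribed step.

- It keeps $\delta\le0$, and computes $p$ from (1) with $\Gamma=f(x)-\delta$ in place of the denominator $f(x)$.
- A primal update has $\beta\le1/(2+\rho/\Gamma)$ and leaves $\delta$ unchanged.
- A dual update occurs only if $\|p\|\le1/2$. It leaves $x$ unchanged and replaces $\Gamma$ by $x^T(\nabla f(x)-\lambda e)=\Gamma(n+e^Tp)/\rho$.

The primal algorithm is the case with $\delta=0$ and no dual updates. Let $n+\sqrt n\le\rho\le2n$.

By symmetry, the first $n/2$ coordinates of each iterate have a common value $z$, and the others equal $2/n-z$. So $f=nz^2/4$. A primal update changes $z$ by a fraction at most $\beta\sqrt{2/n}$, which gives

$$f^+\ge\left(1-\beta\sqrt{2/n}\right)^2f. \tag{16}$$

Both kinds of update therefore satisfy $\Gamma^+\ge\Gamma/4$.

Suppose that a dual update occurs with $\Gamma\le1/(64n)$. Since $f\le\Gamma$, we have $z\le1/(4n)$, so $2/n-z\ge7z$. The bounds $|p_j|\le1/2$ give

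$$0<-\lambda(2/n-z)\le\frac{3\Gamma}{2\rho},\qquad z^2-\lambda z\ge\frac\Gamma{2\rho}.$$

Thus $-\lambda z\le\Gamma/(4\rho)$ and $z^2\ge\Gamma/(4\rho)$. At such an update, therefore,

$$f\ge\Gamma/32. \tag{17}$$

Let $\epsilon\le2^{-15}/n$, and let $K$ be the first index with $\Gamma_K\le\epsilon$. Let $k_0$ be the smallest index such that $\Gamma_k\le512\epsilon$ for all $k_0\le k\le K$. Since $\Gamma_0\ge1/(4n)>512\epsilon$, we have $k_0\ge1$ and $\Gamma_{k_0}\ge128\epsilon$.

At $k_0$, either $f\ge64\epsilon$ or $-\delta\ge64\epsilon$. In the second case another dual update must occur before $K$. At the first such update $\Gamma\ge64\epsilon$, so (17) gives $f\ge2\epsilon$.

In both cases $f$ must fall from at least $2\epsilon$ to at most $\epsilon$ by steps with $\beta\le512\epsilon/n$. By (16), each such step multiplies $f$ by at least $1-O(\epsilon n^{-3/2})$. This yields our last result.

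**Theorem 10.** *Let $n$ be even, $n+\sqrt n\le\rho\le2n$ and $\epsilon\le2^{-15}/n$. On the problem above, with the prescribed steps, the primal algorithm needs $\Omega(n^{3/2}/\epsilon)$ iterations to reach $f\le\epsilon$. The primal-dual algorithm needs $\Omega(n^{3/2}/\epsilon)$ iterations to reach $\Gamma\le\epsilon$.*

Multiplying $f$ by $\gamma$ gives the bound $\Omega(n^{3/2}\gamma/\epsilon)$ for $\epsilon\le2^{-15}\gamma/n$. So Theorem 8 is sharp up to its double logarithm. Theorem 6 and Corollary 8 of [11] are sharp up to their logarithm.

The function of Theorem 3 depends on $n$, $\rho$, $\gamma$ and $\epsilon$, and is obtained by general convex interpolation. We leave open whether exact line search can need order $n^2\gamma/\epsilon$ iterations on a quadratic. We have also not proved a lower bound for the primal-dual algorithm with exact line search.
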